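# BAYES NETWORKS AND APPROXIMATE INDEPENDENCE:

Claude

*Autonomous unpublished manuscript*

## a Characterization of Directed Acyclic Graphs among Tunable Dependency Models

### ABSTRACT

Independencies obtained from data hold only approximately. Given a list of conditional independence statements about finitely many finite-valued variables, let $\delta(P)$ be the sum of the conditional mutual informations that the list declares to be zero. Let $d(P)$ be the squared Hellinger distance from $P$ to the distributions that satisfy the list exactly. For the d-separations of a Bayes network, $d\le\delta$. We prove a converse. Suppose an arbitrary list obeys $d=o(\delta^{1/2})$ uniformly over all domain sizes, or $d=o(\delta^{2/3})$ for each fixed choice of domains. Then some directed acyclic graph displays every statement on the list, and its strictly positive distributions form a connected component of the strictly positive solutions of the list.

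Consequently, a dependency model is the d-separation relation of a directed acyclic graph if and only if it obeys such a bound and is *tunable*. This means that each of its dependencies occurs in a positive distribution that can be deformed, through positive distributions of the model, to the uniform one. All Markov networks, and all Bayes networks with hidden and clamped variables, are tunable. The exponent $1/2$ is sharp.

## 1. INTRODUCTION: from Exact to Approximate Independence

A graph is adopted as a model of a domain because the independencies it displays appear to hold. We examine them one at a time, find each violated only slightly, and then reason with a distribution in which all of them hold exactly. This presumes that small violations can be repaired together at small cost.

The presumption can fail. Suppose two thermometers almost always agree. Once either has been read, the other says almost nothing about the patient. If both of these independencies held exactly in a positive distribution, the thermometers would be jointly useless, which may be far from the truth. Here the error is exposed by a further test, so one might hope to avoid such errors by testing every independence that the model asserts.

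For Bayes networks this hope is justified. We keep the conditional probability of each variable given its parents and multiply the tables. The information lost is exactly a sum of the measured violations. This paper asks which other representations of dependency offer a comparable guarantee.

The question arises from the comparison of Markov and Bayes networks in [Pearl, 1986]. That report contrasts the ease of quantifying a directed acyclic graph (*dag*) with the difficulty of fitting a four-node undirected cycle. It shows that clamped auxiliary variables enlarge the expressive power of dags. It also gives axioms that are necessary for a dependency model to be the d-separation relation of a dag. No list of axioms of that form is also sufficient [Li, 2008], although a characterization is available if the axioms may refer to an ordering of the variables [Sadeghi, 2017]. The characterization given here mentions neither graphs nor orderings. The acyclic order is derived from a bound on the cost of repair.

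Earlier work on approximate independence concerns *approximate implication*, that is, bounding one conditional mutual information by others [Kaced & Romashchenko, 2013; Kenig & Suciu, 2020]. The closest comparison of the two network types is [Kenig, 2023], which shows that d-separation tolerates approximate premises while the intersection axiom does not. Our question remains open even when all implied statements have been tested, since it asks for a single nearby distribution satisfying them all. It also differs from the question of whether a model is smooth [Bergsma & Rudas, 2002; Drton, 2009]. The positive distributions of any Markov network form a smooth family, so smoothness does not single out dags.

Section 2 gives the definitions and main theorems. The remaining sections establish:

1. a conservation law obeyed by every model whose violations are cheap to repair (Section 3);
2. a construction of a dag from that law (Section 4);
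3. the consequences for networks with auxiliary variables, and the sharpness of the exponent $1/2$ (Section 5).

## 2. A METRIC BASIS FOR COMPARING DEPENDENCY MODELS

Let $U$ be a set of $n$ variables, to which we may assign arbitrary finite nonempty domains. A *triplet* $\sigma=(X,Z,Y)$ consists of three disjoint subsets of $U$, with $X$ and $Y$ nonempty. It asserts that $X$ is independent of $Y$ given $Z$. We write $XZ$ for $X\cup Z$.

A *dependency model* $M$ is any set of triplets. A distribution *satisfies* $M$ if all these assertions hold in it. $M$ is a *dag-isomorph* if it is the set of all d-separations of some dag on $U$. We use the theorem of [Verma, 1986] that a distribution which factors according to a dag satisfies all its d-separations.

Let $J_P(\sigma)=H(XZ)+H(YZ)-H(XYZ)-H(Z)$ be the conditional mutual information under $P$, in natural units. Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities
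$$h^2\le\|P-Q\|_1\le 2h,\qquad h^2\le D(P\|Q)\le\sum (P-Q)^2/Q ,$$
where $D$ is the Kullback–Leibler divergence. Define
$$\delta(P)=\sum_{\sigma\in M}J_P(\sigma),\qquad d(P)=\min_Q h^2(P,Q),$$
where $Q$ ranges over the distributions that satisfy $M$ and have the same domains as $P$.

**Definition:** $M$ is *stable* if at least one of the following holds as $\delta(P)\to0$:
$$d(P)=o\big(\delta(P)^{1/2}\big)\quad\text{uniformly over all choices of domains;}\tag{1.a}$$
$$d(P)=o\big(\delta(P)^{2/3}\big)\quad\text{for each fixed choice of domains.}\tag{1.b}$$

Thus (1.a) says that for every $\eta>0$ there is a $\delta_0>0$ such that $\delta(P)<\delta_0$ implies $d(P)\le\eta\,\delta(P)^{1/2}$. In (1.b), $\delta_0$ may depend on the domains. Since $d$ and $\delta$ are continuous, it makes no difference whether $P$ is required to be *positive*, that is, strictly positive everywhere. Either condition implies
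$$d(P)=o\big(\delta(P)^{1/2}\big)\quad\text{for each fixed choice of domains.}\tag{2}$$

**Theorem 1:** For every stable dependency model $M$ there is a dag $G$ on $U$ such that:

i. every triplet of $M$ is a d-separation of $G$;

ii. for every choice of domains, the positive distributions that factor according to $G$ form a connected component of the set of positive distributions satisfying $M$.

No axioms are assumed of $M$. To recover $M$ exactly from $G$, we need to know that the triplets omitted from $M$ stand for dependencies that can actually occur.

**Definition:** $M$ is *tunable* if every triplet outside $M$ is violated by some distribution that is joined to the uniform distribution by a continuous path of positive distributions satisfying $M$.

Consider any representation scheme whose positive distributions depend continuously on parameters that can be moved gradually to a setting giving the uniform distribution. The independencies shared by all these distributions form a tunable model.

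**Theorem 2:** For a dependency model $M$, the following are equivalent:

i. $M$ is a dag-isomorph;

ii. $M$ is tunable, and $d(P)\le\delta(P)$ for every $P$;

iii. $M$ is tunable and stable.

**Remark:** Theorem 2 exhibits a gap. For a tunable model, either $d\le\delta$ always, or there are distributions with $\delta\to0$ and $d>\eta\sqrt\delta$ for a fixed $\eta>0$. Theorem 3 will show that $o$ cannot be replaced by $O$ in (1.a).

## 3. WHAT STABILITY FORBIDS

### 3.1 Perturbations That Are Expensive to Repair

**Definition:** Let $P$ satisfy $\sigma=(X,Z,Y)$. A real function $f$ on the support of $P$ is *normal to $\sigma$ at $P$* if it depends only on $XYZ$ and
$$E_P[f\mid XZ]=E_P[f\mid YZ]=0.$$
We extend $f$ by zero outside the support.

**Lemma 1:** Let $P$ and $Q$ satisfy $\sigma$, and let $f$ be normal to $\sigma$ at $P$ with $|f|\le1$. Then $|E_Qf|\le17\,h^2(P,Q)$.

**Proof:** Put $h=h(P,Q)$. Let $g(x,y,z)$ be the value of $f$ when $P(x,y,z)>0$, and zero otherwise. The functions $f$ and $g$ differ only outside the support of $P$, where $Q$ has mass at most $h^2$. It therefore suffices to show $|E_Qg|\le16h^2$.

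Only values $z$ with $P(z)Q(z)>0$ contribute. For these, normality and the two independencies give
$$E_Q[g\mid z]=\sum_{x,y}g(x,y,z)\,\big(Q(x|z)-P(x|z)\big)\big(Q(y|z)-P(y|z)\big).$$
The absolute value is at most $4h_z^2$, where $h_z=h\big(P(\cdot|z),Q(\cdot|z)\big)$. Moreover,
$$\sqrt{Q(z)}\Big(\sqrt{Q(\cdot|z)}-\sqrt{P(\cdot|z)}\Big)=\big(\sqrt Q-\sqrt P\big)+\Big(\sqrt{P(z)}-\sqrt{Q(z)}\Big)\sqrt{P(\cdot|z)} .$$
Taken over all contributing $z$, each of the two terms on the right has Euclidean norm at most $h$. Hence $\sum_zQ(z)h_z^2\le4h^2$. Q.E.D.

**Lemma 2:** Let $P$ satisfy $M$. Let $f=f_1+f_2$, where each $f_i$ is normal at $P$ to some triplet of $M$ and $|f_i|\le2$. Suppose $\nu^2=E_Pf^2>0$. Then
$$R=P\cdot(1+f/200)\tag{3}$$
is a distribution, and $d(R)\ge\kappa\nu^2$ with $\kappa=2000^{-2}$.

**Proof:** $R$ is a distribution because $E_Pf=0$ and $|f|\le4$. Put $a=1/200$ and $b=1/2000$. We have $E_Rf=a\nu^2$ and $h(P,R)\le a\nu$.

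Suppose $Q$ satisfies $M$ and $h(R,Q)\le b\nu$. Lemma 1 gives $|E_Qf|\le68(a+b)^2\nu^2$. From the identity $Q-R=2\sqrt R(\sqrt Q-\sqrt R)+(\sqrt Q-\sqrt R)^2$ we also obtain
$$|E_Qf-E_Rf|\le2b\nu\,(E_Rf^2)^{1/2}+4b^2\nu^2\le(3b+4b^2)\nu^2 .$$
Thus $a\le68(a+b)^2+3b+4b^2<0.004$, a contradiction. Q.E.D.

To refute stability, we will choose $f_1$ and $f_2$ so that $\delta(R)$ is much smaller than $\nu^2$.

### 3.2 Linear Constraints

Fix an odd prime $p$, and give each variable $v$ a domain $\mathbb F_p^{m_v}$, with $m_v\ge0$. The product of these domains is a *full space*, and any subspace $C$ of it is a *code*. We say that $C$ satisfies $M$ if the uniform distribution on $C$ does.

A *form* on $C$ is a linear map $C\to\mathbb F_p$. For $S\subseteq U$, let $C^*_S$ be the space of forms determined by the variables in $S$, and put $r_C(S)=\dim C_S^*$. The entropy of $S$ under the uniform distribution is $r_C(S)\log p$. Since $C^*_{XYZ}=C^*_{XZ}+C^*_{YZ}$, the code satisfies $(X,Z,Y)$ if and only if
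$$C^*_{XZ}\cap C^*_{YZ}=C^*_Z.\tag{4}$$

Write $\mathcal A(\xi)=\{S:\xi\in C_S^*\}$ for the family of sets that determine $\xi$. If $C'$ is the kernel of a nonzero form $\varepsilon$ on $C$, then
$$r_{C'}(S)=r_C(S)-[S\in\mathcal A(\varepsilon)],\tag{5}$$
where a bracket denotes the truth value, 0 or 1, of the enclosed statement.

**Definition:** A triplet $(X,Z,Y)$ *unbalances* a family $\mathcal A$ of subsets of $U$ if
$$[XYZ\in\mathcal A]+[Z\in\mathcal A]\ne[XZ\in\mathcal A]+[YZ\in\mathcal A].$$
Put $t(\mathcal A)=1$ if no triplet of $M$ unbalances $\mathcal A$, and $t(\mathcal A)=0$ otherwise.

By (5), if $C$ satisfies $M$ and $t(\mathcal A(\varepsilon))=1$, then $C'$ also satisfies $M$. Thus $t$ records which linear constraints may be imposed without leaving the model.

For the rest of Section 3, let $C$ satisfy $M$, and let $\xi,\varepsilon$ be linearly independent forms on $C$ with $t(\mathcal A(\varepsilon))=1$. For $k\in\mathbb F_p$ put
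$$\xi_k=\xi+k\varepsilon,\qquad \mathcal A_k=\mathcal A(\xi_k),\qquad\mathcal A_\cup=\bigcup_k\mathcal A_k,\qquad\mathcal A_\cap=\bigcap_k\mathcal A_k .$$
Let $V$ be the plane spanned by $\xi$ and $\varepsilon$, and let $V_S=V\cap C_S^*$. Call a distribution on $C$ *planar* if the probability of a point depends only on its values of $\xi$ and $\varepsilon$. A planar distribution is specified by an arbitrary law for this pair.

**Lemma 3:** After exchanging $X$ and $Y$ if necessary, each triplet of $M$ has one of the following types. The third column lists which of the families just defined it unbalances.

| Type | Subspaces | Unbalances | $J_P(\sigma)$ for planar $P$ |
|---|---|---|---|
| O | $V_{XYZ}=V_{XZ}$, $V_{YZ}=V_Z$ | none | $0$ |
| A$_k$ | $V_{XYZ}=\langle\xi_k\rangle$, $V_{XZ}=V_{YZ}=0$ | $\mathcal A_k$ and $\mathcal A_\cup$ | divergence of $\xi_k$ from uniform |
| B$_k$ | $V_{XYZ}=V$, $V_{XZ}=\langle\xi_k\rangle$, $V_{YZ}=\langle\varepsilon\rangle$ | $\mathcal A_j$ for $j\ne k$, and $\mathcal A_\cap$ | mutual information of $\xi_k$ and $\varepsilon$ |
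| N | $V_{XYZ}=V$, $V_{XZ}\subseteq V_{YZ}=\langle\varepsilon\rangle$ | all | not needed |

**Proof:** By (4), $V_Z=V_{XZ}\cap V_{YZ}$. If $V_{XYZ}$ equals $V_{XZ}$ or $V_{YZ}$, we have type O. Otherwise it strictly contains both.

If $V_{XYZ}$ is a line, it cannot be $\langle\varepsilon\rangle$, for the triplet would then unbalance $\mathcal A(\varepsilon)$. This gives type A$_k$. If it is $V$, the same reason forces one of $V_{XZ},V_{YZ}$ to be $\langle\varepsilon\rangle$. This gives type B$_k$ or N. The third column follows by inspection.

Under the uniform distribution on $C$, given the variables in $S$, the pair $(\xi,\varepsilon)$ is uniform subject to the values of the forms in $V_S$. Hence, for planar $P$,
$$H(S)=r_C(S)\log p-D(V_S),$$
where $D(V_S)$ is the divergence from uniform of the joint law of a basis of $V_S$. Substitution in $J_P(\sigma)$ gives the last column. Q.E.D.

Let $\omega=\exp(2\pi i/p)$ and $\chi_k=\omega^{\xi_k}$. Suppose no triplet has type N, and let $P$ be planar with $\xi$ uniform and independent of $\varepsilon$. Then every $\xi_k$ is uniform and independent of $\varepsilon$, so $P$ satisfies $M$. As in the last proof, conditioning $(\xi,\varepsilon)$ on $S$ amounts to conditioning it on $V_S$. Therefore:

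- $\operatorname{Re}\chi_k$ is normal at $P$ to every triplet of type A$_k$.
- $\operatorname{Re}\big(\phi(\varepsilon)\chi_k\big)$ is normal at $P$ to every triplet of type B$_k$, for any complex function $\phi$ with $E_P\phi(\varepsilon)=0$.

### 3.3 A Conservation Law

**Lemma 4:** Let $M$ be stable, and let $p$ exceed a bound depending only on $M$. Then, for all $C,\xi,\varepsilon$ as above,
$$\sum_{k\in\mathbb F_p}t(\mathcal A_k)=t(\mathcal A_\cup)+(p-1)\,t(\mathcal A_\cap).\tag{6}$$

**Proof:** If type N occurs, both sides vanish. Otherwise let $K$ be the set of $k$ for which type A$_k$ occurs, and $L$ the set of $k$ for which type B$_k$ occurs. Lemma 3 gives the following values.

| Size of $L$ | Left side | Right side |
|---|---|---|
| $L=\emptyset$ | $p-\lvert K\rvert$ | $[K=\emptyset]+p-1$ |
| $L=\{l\}$ | $[l\notin K]$ | $[K=\emptyset]$ |
| $\lvert L\rvert\ge2$ | $0$ | $[K=\emptyset]$ |

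So (6) can fail in just three ways. In each we choose a law for $\varepsilon$, let $P$ be the planar distribution with $\xi$ uniform and independent of $\varepsilon$, and apply Lemma 2. The distribution $R$ in (3) will again be planar.

*Case 1: $L=\emptyset$, and $K$ contains distinct $k,l$.* Let $\varepsilon=1$ with probability $s$, and $\varepsilon=0$ otherwise. Take
$$f=\operatorname{Re}\chi_k-\operatorname{Re}\chi_l .$$
Then $f=0$ when $\varepsilon=0$, and $\nu^2=s|\omega^k-\omega^l|^2/2$. Under $R$, every $\xi_m$ is uniform given $\varepsilon=0$, so its law is within $O(s)$ of uniform. Hence $\delta(R)=O(s^2)=O(\nu^4)$ as $s\to0$. Since $d(R)\ge\kappa\nu^2$, this contradicts (2).

*Case 2: $L=\{l\}$, $l\notin K$, and $K$ contains some $k$.* With probability $s$ set $\varepsilon=0$, and with probability $1-s$ draw it uniformly. Then $E_P\,\omega^{(k-l)\varepsilon}=s$. Take
$$f=\operatorname{Re}\chi_k-\operatorname{Re}\big((\omega^{(k-l)\varepsilon}-s)\chi_l\big)=s\operatorname{Re}\chi_l ,$$
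so that $\nu^2=s^2/2$. Under $R$, the form $\xi_l$ is independent of $\varepsilon$, and its law is within $O(s)$ of uniform. The triplets of type B$_l$ therefore hold exactly.

For $m\ne l$, the law of $\xi_m=\xi_l+(m-l)\varepsilon$ is a mixture of the uniform law, with weight $1-s$, and the law of $\xi_l$, with weight $s$. It is within $O(s^2)$ of uniform. Again $\delta(R)=O(\nu^4)$, contradicting (2).

*Case 3: $K=\emptyset$ and $|L|\ge2$.* Replacing $\xi$ by some $\xi_l$, we may assume $0\in L$. Choose a nonzero $e\in\mathbb F_p$. Let $\varepsilon=e$ with probability $s\le1/2$, and $\varepsilon=0$ otherwise. Put
$$\theta=\max_{m\in L}|1-\omega^{me}|>0,$$
and let $k\in L$ attain the maximum. Set $\phi(0)=s$, $\phi(e)=s-1$ and $\beta=s+(1-s)\omega^{ke}$. Then $E_P\phi(\varepsilon)=0$. Checking the two values of $\varepsilon$ gives
$$f=\operatorname{Re}\big(\phi(\varepsilon)\chi_k\big)-\operatorname{Re}\big(\beta\phi(\varepsilon)\chi_0\big)=s(1-s)\operatorname{Re}\big((1-\omega^{ke})\,\omega^\xi\big).$$
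Thus $\nu=s(1-s)\theta/\sqrt2$.

Under $R$, the form $\xi$ is independent of $\varepsilon$ and has density $1+f/200$ relative to the uniform law. For $m\in L$, the two conditional densities of $\xi_m$ given $\varepsilon$ are this density and its shift by $me$. Both exceed $1/2$, and they differ pointwise by at most $\nu\theta/100$. The mutual information of $\xi_m$ and $\varepsilon$ is at most $s$ times the divergence of the conditional law at $e$ from the one at $0$. Consequently
$$\delta(R)\le|M|\,s\,\nu^2\theta^2.\tag{7}$$

If $M$ satisfies (1.b), take $e=1$ and let $s\to0$. Then $\delta(R)=O(\nu^3)$ while $d(R)\ge\kappa\nu^2$, a contradiction.

If $M$ satisfies (1.a), take $s=1/2$. Then (7) reads $\delta(R)\le16|M|\nu^4$. Let $\delta_0$ correspond in (1.a) to $\eta=\kappa/(8\sqrt{|M|})$. If $\delta(R)<\delta_0$, we get $d(R)\le\kappa\nu^2/2$, contradicting Lemma 2. It thus suffices to make $\theta$ smaller than a positive constant depending only on $M$.

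Now $|L|\le|M|$. If $p>N^{|M|}$ for an integer $N$, the pigeonhole principle supplies an $e\neq0$ such that every $me/p$, $m\in L$, is within $1/N$ of an integer. Then $\theta\le2\pi/N$, which is small enough when $N$ is large. Q.E.D.

### 3.4 Illustration

Let $a,b,c$ take values in $\mathbb F_p$, let $C$ be the full space, and put $\xi=a+b$, $\varepsilon=b-c$. The triplets $(a,\emptyset,b)$, $(a,\emptyset,c)$, $(a,b,c)$ and $(a,c,b)$ have types A$_0$, A$_{-1}$, B$_0$ and B$_{-1}$, respectively. Each case of Lemma 4 occurs in a model that violates one of the axioms of [Pearl, 1986]:

- Case 1 occurs for $\{(a,\emptyset,b),(a,\emptyset,c)\}$, which violates *composition*.
- Case 2 occurs for $\{(a,\emptyset,b),(a,c,b)\}$, which violates *weak transitivity*.
- Case 3 occurs for $\{(a,b,c),(a,c,b)\}$, which violates *intersection*.

The undirected cycle $a-b-c-d-a$, which violates *chordality*, also falls under Case 3, with $\xi=a+c+d$ and $\varepsilon=a-b$.

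Lemma 4 excludes these three configurations on every code satisfying $M$, where a form may involve any number of variables. This is what allows it to enforce a global property such as acyclicity.

## 4. CONSTRUCTING THE BAYES NETWORK

Throughout this section $M$ is stable.

### 4.1 From the Conservation Law to a Weight Function

For $T\subseteq U$ let ${\uparrow}T=\{S:S\supseteq T\}$. By Möbius inversion there are unique integers $c_S$ such that
$$\sum_{S\supseteq T}c_S=t({\uparrow}T)\qquad\text{for all }T\subseteq U.\tag{8}$$
Put $\tau(\mathcal A)=\sum_{S\in\mathcal A}c_S$. No triplet unbalances ${\uparrow}T$ when $|T|\le1$, so
$$\sum_Sc_S=1,\qquad\sum_{S\ni v}c_S=1\quad\text{for each }v\in U.\tag{9}$$
For a dag-isomorph, (8) is in essence the transformation between its standard and characteristic imsets [Studený, 2005; Studený, Hemmecke & Lindner, 2010].

Fix a prime $p$ that is large enough for Lemma 4 and exceeds both $2^n$ and $1+\sum_S|c_S|$.

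**Definition:** Every full space is *constructible*. If $C$ is constructible and $\varepsilon$ is a nonzero form on $C$ with $\tau(\mathcal A(\varepsilon))=1$, then the kernel of $\varepsilon$ is constructible.

**Lemma 5:** Every constructible code satisfies $M$, and every form $\xi$ on it has $\tau(\mathcal A(\xi))=t(\mathcal A(\xi))$. In particular, $\tau(\mathcal A(\xi))$ is 0 or 1.

**Proof:** On a full space each $\mathcal A(\xi)$ is some ${\uparrow}T$, and (8) applies.

Assume the lemma for $C$, and let $C'$ be the kernel of $\varepsilon$ as in the definition. Then $t(\mathcal A(\varepsilon))=1$, so $C'$ satisfies $M$. The zero form has family ${\uparrow}\emptyset$ and is covered by (8). Any other form on $C'$ extends to a form $\xi$ on $C$ linearly independent of $\varepsilon$. Its extensions are precisely the $\xi_k$, so its family on $C'$ is $\mathcal A_\cup$.

A set outside $\mathcal A_\cap$ belongs to at most one $\mathcal A_k$. This has two consequences. First, (6) holds with $\tau$ in place of $t$. Second, since $p>2^n$, we have $\mathcal A_\cap=\mathcal A_k$ for some $k$. By the induction hypothesis, $t$ and $\tau$ agree on all the $\mathcal A_k$, and hence on $\mathcal A_\cap$. By Lemma 4 they agree on $\mathcal A_\cup$. Q.E.D.

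### 4.2 Finding the Parents

We next pass to codes that need not satisfy $M$. For any code $B$, put $\Phi(B)=\sum_Sc_S\,r_B(S)$.

**Lemma 6:** For all codes $B'\subseteq B$, we have $\Phi(B)\ge\dim B$ and $\Phi(B)\ge\Phi(B')$.

**Proof:** By (9) and (5), $\Phi(C)=\dim C$ for every constructible $C$.

Let $C$ be minimal under inclusion among the constructible codes containing $B$. Let $W$ be the space of forms on $C$ that vanish on $B$. By minimality and Lemma 5, every nonzero $\xi\in W$ has $\tau(\mathcal A(\xi))=0$. Put
$$j_S=\dim(W\cap C^*_S)=r_C(S)-r_B(S).$$
Summing over $W$ gives
$$1=\sum_{\xi\in W}\tau(\mathcal A(\xi))=\sum_Sc_S\,p^{j_S}.$$
The integer polynomial $\sum_Sc_Sx^{j_S}-1$ thus vanishes at $p$, and its coefficients are smaller than $p$ in absolute value. It must be zero, since otherwise $p$ would divide its lowest nonzero coefficient. Its derivative at $x=1$ gives $\sum_Sc_Sj_S=0$. Hence
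$$\Phi(B)=\Phi(C)=\dim C\ge\dim B.$$
For $B'$ we may choose a minimal constructible code inside $C$, so $\Phi(B')\le\dim C$. Q.E.D.

The next step uses the fact that the so-called specific and cluster inequalities identify dags among integer vectors. This is due to [Studený & Haws, 2011], building on [Jaakkola et al., 2010]. We derive both kinds of inequality from Lemma 6, and include a short proof of the identification.

**Lemma 7:** There is a dag $G$ on $U$, with parent sets $\mathrm{pa}(v)$, such that for every family $\mathcal A$,
$$\tau(\mathcal A)=[\emptyset\in\mathcal A]+\sum_{v\in U}\Big([\mathrm{pa}(v)\cup\{v\}\in\mathcal A]-[\mathrm{pa}(v)\in\mathcal A]\Big).\tag{10}$$

**Proof:** Let $\mathcal A$ be a nonempty family, closed under supersets, with $\emptyset\notin\mathcal A$. We use a standard secret-sharing code [Benaloh & Leichter, 1988]. For each minimal $T\in\mathcal A$, give every $v\in T$ a coordinate $x_{T,v}$. Let $B$ consist of the vectors for which all the sums $\sum_{v\in T}x_{T,v}$ have a common value $\zeta$.

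Every set in $\mathcal A$ determines $\zeta$. A set outside $\mathcal A$ misses a coordinate of each sum and does not determine $\zeta$. By (5) and Lemma 6,
$$\tau(\mathcal A)=\Phi(B)-\Phi(\ker\zeta)\ge0 .$$

Represent each integer $c_S-[S=\emptyset]$ by that many positive or negative tokens placed on $S$. By (9), the two kinds of token are equally numerous. Every family closed under supersets carries at least as many positive tokens as negative ones. By Hall's marriage theorem, the tokens can be paired so that each negative token, on a set $S_i$, is matched with a positive token on a set $T_i\supsetneq S_i$.

By (9) again, each $v$ lies in exactly one difference $T_i\setminus S_i$. Order each difference arbitrarily, and let $\mathrm{pa}(v)$ consist of $S_i$ and the predecessors of $v$ in that difference. Telescoping gives (10).

Finally, let $T\ne\emptyset$. Let $B$ be the one-dimensional code in which the variables of $T$ are equal and all others are constant. Then $r_B(S)=[S\cap T\ne\emptyset]$. By (10), $\Phi(B)$ counts the members of $T$ that have no parent in $T$. Lemma 6 says that there is at least one. Hence $G$ has no directed cycle. Q.E.D.

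### 4.3 The Graph Displays Every Statement of the Model

We use a version of the parity construction for the completeness of d-separation [Geiger, Verma & Pearl, 1990]. It applies to any dag.

Suppose $Z$ does not d-separate $X$ from $Y$. There is then a walk from $X$ to $Y$, possibly repeating vertices, on which every head-to-head occurrence lies in $Z$ and every other occurrence lies outside $Z$. To obtain it, take an unblocked path. At each head-to-head vertex outside $Z$, insert a detour down a shortest directed path to $Z$ and back.

Give each variable one coordinate for each of its occurrences on the walk. Whenever arrows of the walk enter an occurrence, require its coordinate to equal the sum of the coordinates at their tails. Call the result the *walk code*. Its uniform distribution factors according to the dag, since each coordinate is either a fresh uniform value or a function of the parents.

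The head-to-head occurrences cut the walk into segments, which carry independent uniform values $z_0,\dots,z_m$. The set $Z$ reveals exactly the sums $z_{j-1}+z_j$, while $X$ reveals $z_0$ and $Y$ reveals $z_m$. Given any value of $Z$, the value $z_0$ is uniform and determines $z_m$. Thus $X$ and $Y$ are dependent given every value of $Z$.

**Proof of Theorem 1(i):** By Lemma 5, it suffices to show that every walk code of $G$ is constructible. Order the variables with parents before children, and impose the defining equations in that order.

Let $\varepsilon=0$ be the next equation, belonging to an occurrence of $v$. The coordinate of this occurrence has appeared in no previous equation. Therefore $\varepsilon\neq0$, and every set determining $\varepsilon$ contains $v$. The coordinates of later variables are still free and do not appear in $\varepsilon$. Adding a later variable to a set therefore does not affect whether the set determines $\varepsilon$.

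It follows that in (10), with $\mathcal A=\mathcal A(\varepsilon)$, all terms vanish except that of $v$, which equals 1. So $\tau(\mathcal A(\varepsilon))=1$, as required. Q.E.D.

### 4.4 The Graph Accounts for a Whole Component

**Proof of Theorem 1(ii):** Fix domains of sizes $q_v$. Let $\mathcal P$ be the set of positive distributions satisfying $M$. It is the zero set, in the open simplex, of the analytic map $F$ with components
$$R(x,y,z)-R(x,z)R(y,z)/R(z),$$
one for each triplet of $M$ and each of its configurations.

We first show that $\mathcal P$ is a manifold. Let $P\in\mathcal P$, and let $\mathcal T$ be the kernel of the derivative of $F$ at $P$. Near $P$ we have $\delta(R)=O(|F(R)|^2)$, so $\delta(P+sw)=O(s^4)$ for $w\in\mathcal T$. By (2), $\mathcal P$ contains points $P+sw+o(s)$ as $s\to0$.

Choose a maximal set of components of $F$ whose differentials at $P$ are independent. Near $P$ their zero set $\mathcal N$ contains $\mathcal P$. It is an analytic manifold, parametrized by the projection of $R-P$ onto $\mathcal T$. In these coordinates, the restriction to $\mathcal N$ of any component of $F$ vanishes at points $sw+o(s)$, for every $w\in\mathcal T$. If this restriction were nonzero, the lowest nonzero homogeneous part of its Taylor series would vanish at every $w$, which is impossible. So $\mathcal P=\mathcal N$ near $P$, and $\mathcal P$ has dimension $\dim\mathcal T$ there.

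We compute this dimension at the uniform distribution. The derivative of the equations for $(X,Z,Y)$ is a nonzero multiple of
$$E_{XYZ}-E_{XZ}-E_{YZ}+E_Z,$$
where $E_S$ averages over the variables outside $S$. Decompose the space of functions into the usual interaction spaces, one for each $T\subseteq U$. The space of $T$ consists of the functions of $T$ that have mean zero in each variable of $T$. Its dimension is $\prod_{v\in T}(q_v-1)$, and $E_S$ acts on it as multiplication by $[S\supseteq T]$. Hence, by (8) and (10),
$$\dim\mathcal T=\sum_{T\ne\emptyset}t({\uparrow}T)\prod_{v\in T}(q_v-1)=\sum_Sc_S\prod_{v\in S}q_v-1=\sum_{v}(q_v-1)\prod_{u\in\mathrm{pa}(v)}q_u .$$
This is the number of free entries in the conditional probability tables of $G$.

Let $\mathcal B$ be the set of positive distributions that factor according to $G$. It is connected, is closed in the open simplex, and contains the uniform distribution. By part (i) it lies in $\mathcal P$. It is the continuous injective image of the open set of positive tables, whose dimension equals that of the component of $\mathcal P$ containing $\mathcal B$. By invariance of domain, $\mathcal B$ is open in that component. So it is the whole component. Q.E.D.

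## 5. WHAT DO AUXILIARY VARIABLES COST?

### 5.1 Hidden and Clamped Variables

**Definition:** Consider a dag whose vertices are the members of $U$, some *hidden* variables, and a set $E$ of *clamped* variables. The model it *induces* on $U$ consists of the triplets $(X,Z,Y)$ for which $Z\cup E$ d-separates $X$ from $Y$.

These are the independence models of ancestral graphs [Richardson & Spirtes, 2002]. They include all dag-isomorphs. They also include all Markov networks, since each undirected edge can be replaced by a clamped common child.

**Lemma 8:** Every induced model is tunable.

**Proof:** Let $(X,Z,Y)$ lie outside the model. Take the walk code of Section 4.3 for the conditioning set $Z\cup E$. Its conditional distribution on $U$, given $E=0$, violates $(X,Z,Y)$.

Mix each conditional probability table with the uniform table, giving the latter weight $\lambda\in(0,1]$, and again condition on $E=0$. The resulting distributions on $U$ are positive, satisfy the model, and vary continuously with $\lambda$. For small $\lambda$ they still violate the triplet. At $\lambda=1$ the distribution is uniform. Q.E.D.

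**Proof of Theorem 2:** (i) ⇒ (ii). Tunability follows from Lemma 8. Given $P$, let $\hat P=\prod_vP(v\mid\mathrm{pa}(v))$, with undefined conditionals chosen arbitrarily. Then $\hat P$ satisfies $M$. Order the variables with parents first, and let $Y_v$ be the set of predecessors of $v$ other than its parents. The chain rule gives the familiar identity
$$D(P\|\hat P)=\sum_{v:\,Y_v\neq\emptyset}J_P\big(\{v\},\mathrm{pa}(v),Y_v\big).$$
These triplets are distinct members of $M$, so $d(P)\le D(P\|\hat P)\le\delta(P)$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Take $G$ from Theorem 1. Every triplet of $M$ is a d-separation of $G$. A triplet outside $M$ is violated by a positive solution in the component of the uniform distribution. By Theorem 1(ii) that solution factors according to $G$, so the triplet is not a d-separation of $G$. Q.E.D.

**Corollary 1:** A model induced by a dag with hidden and clamped variables is stable if and only if it is the d-separation relation of a dag on $U$ alone.

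### 5.2 The Threshold Is Sharp

**Theorem 3:** Let $M$ consist of $(a,\emptyset,c)$, $(b,\emptyset,d)$ and their symmetric images, on four variables. Then $M$ is tunable and is not a dag-isomorph, yet $d(P)\le2\,\delta(P)^{1/2}$ on all domains.

**Proof:** $M$ is induced by giving a hidden common parent to each of the pairs $ab$, $bc$, $cd$, $da$, so it is tunable. A dag on the four variables with exactly these d-separations would have the cycle $a-b-c-d-a$ as its skeleton. All four vertices would have to be head-to-head, which is impossible.

Let $J_1$ and $J_2$ be the mutual informations of the two pairs. By Pinsker's inequality, $(a,c)$ can be coupled with a pair $(a',c')$ of independent variables so that the two pairs differ with probability at most $\sqrt{J_1/2}$. Do the same for $(b,d)$. The law $Q$ of $(a',b',c',d')$ satisfies $M$, and
$$h^2(P,Q)\le\|P-Q\|_1\le\sqrt{2J_1}+\sqrt{2J_2}\le2\sqrt{\delta(P)}.$$
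Q.E.D.

### 5.3 Summary

Among tunable dependency models, dag-isomorphs are exactly those whose cost of repair is $o(\sqrt\delta)$ uniformly over finite domains. For them the cost is at most $\delta$. Every other tunable model admits distributions $P$ with $\delta=\delta(P)\to0$ and $d(P)>\eta\sqrt\delta$, for a fixed $\eta>0$. This has two consequences for such a model.

The first concerns testing. Each single triplet of the model holds in a distribution $Q$ with $D(P\|Q)\le\delta$. A valid test of that triplet therefore has asymptotically no power beyond its level against $P$, when given $o(1/\delta)$ samples. Yet $O(1/\sqrt\delta)$ samples distinguish $P$ from any given distribution satisfying the whole model.

The second concerns scoring. Imsets, which encode linear combinations of entropies, have been extended from dags to other graphs [Kashimura & Takemura, 2011; Andrews et al., 2022]. Any fixed nonnegative combination of the model's conditional mutual informations is $O(\delta)$, while the loss in log-likelihood per observation is at least $d(P)$. No such combination can therefore be within a constant factor of that loss for all $P$.

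Two questions are not settled here. For bounds that may depend on the domains, we have located the threshold exponent only between $1/2$ and $2/3$. We also do not know whether a stable model can have positive solutions outside the component described in Theorem 1.

## REFERENCES

B. Andrews, G. F. Cooper, T. S. Richardson & P. Spirtes, "The m-Connecting Imset and Factorization for ADMG Models," arXiv:2207.08963, 2022.

J. Benaloh & J. Leichter, "Generalized Secret Sharing and Monotone Functions," *Proceedings, CRYPTO*, 1988.

W. P. Bergsma & T. Rudas, "Marginal Models for Categorical Data," *Annals of Statistics*, Vol. 30, 2002.

M. Drton, "Discrete Chain Graph Models," *Bernoulli*, Vol. 15, 2009.

D. Geiger, T. Verma & J. Pearl, "Identifying Independence in Bayesian Networks," *Networks*, Vol. 20, 1990.

T. Jaakkola, D. Sontag, A. Globerson & M. Meila, "Learning Bayesian Network Structure Using LP Relaxations," *Proceedings, AISTATS*, 2010.

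T. Kaced & A. Romashchenko, "Conditional Information Inequalities for Entropic and Almost Entropic Points," *IEEE Trans. on Information Theory*, Vol. 59, 2013.

T. Kashimura & A. Takemura, "Standard Imsets for Undirected and Chain Graphical Models," arXiv:1102.2927, 2011.

B. Kenig, "Approximate Implication for Probabilistic Graphical Models," arXiv:2310.13942, 2023.

B. Kenig & D. Suciu, "Integrity Constraints Revisited: From Exact to Approximate Implication," *Proceedings, ICDT*, 2020.

S. Li, "Causal Models Have No Complete Axiomatic Characterization," arXiv:0804.2401, 2008.

J. Pearl, "Markov and Bayes Networks: a Comparison of Two Graphical Representations of Probabilistic Knowledge," UCLA *Technical Report CSD-860024 (R-46-I)*, 1986.

T. Richardson & P. Spirtes, "Ancestral Graph Markov Models," *Annals of Statistics*, Vol. 30, 2002.

K. Sadeghi, "Faithfulness of Probability Distributions and Graphs," *Journal of Machine Learning Research*, Vol. 18, 2017.

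M. Studený, *Probabilistic Conditional Independence Structures*, Springer, 2005.

M. Studený & D. Haws, "On Polyhedral Approximations of Polytopes for Learning Bayes Nets," arXiv:1107.4708, 2011.

M. Studený, R. Hemmecke & S. Lindner, "Characteristic Imset: a Simple Algebraic Representative of a Bayesian Network Structure," *Proceedings, 5th European Workshop on Probabilistic Graphical Models*, 2010.

T. S. Verma, "Causal Networks: Semantics and Expressiveness," UCLA *Technical Report R-65*, 1986; also, with J. Pearl, arXiv:1304.2379.
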